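# The Exact Trade-off between Sparsity and Smoothness in Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the smoothness of the truth multiple kernel learning (MKL) can exploit. Let the truth have $d$ active components of smoothness $q$ and lie in an $\ell_p$-mixed-norm ball. We prove that $\ell_1$-MKL learns at the rate of smoothness $q/(2+q)$ and that no tuning does better, which answers a question of Suzuki, Tomioka and Sugiyama. We then find the best rate over all symmetric regularizers of the component norms that are convex or arise from penalizing kernel weights. For $1\le p<2$ and large $d$, it is the rate of smoothness $pq/2$, so none of these methods is minimax when $q>0$. This best rate is attained by the intermediate mixed-norm exponent $2p(1+q)/(2+pq)$, and by neither $\ell_1$ nor elastic-net regularization.

## 1 Introduction

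MKL fits a predictor together with a linear combination of $M$ base kernels (Lanckriet et al., 2004). Equivalently, it fits a sum $f=\sum_m f_m$ while penalizing the norms of the components (Bach et al., 2004; Micchelli and Pontil, 2005). Penalties between the sparse $\ell_1$ and the dense $\ell_2$ mixed norms often work well in experiments (Kloft et al., 2009). A basic task for theory is to say which penalty is best.

Koltchinskii and Yuan (2010) proved that $\ell_1$-MKL is minimax on the $\ell_\infty$-mixed-norm ball when no extra smoothness is assumed. Suzuki, Tomioka and Sugiyama (2011) introduced a smoothness parameter $q\in[0,1]$ and proved that elastic-net MKL is minimax on the $\ell_2$-mixed-norm ball for every $q$. They asked whether $\ell_1$-MKL also benefits from $q$ and attains that rate. Suzuki and Sugiyama (2013) found a better bound for $\ell_1$-MKL on the $\ell_1$ ball at $q=0$, and described a trade-off between sparsity and smoothness. Their comparison is between upper bounds, so it does not show that either method fails, or that some other penalty cannot combine both advantages.

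We show that the trade-off is real and compute it. Consider truths with $d$ active components in an $\ell_p$ ball of radius $R$, and kernels whose eigenvalues decay like $j^{-1/s}$. For sample size $n$, put

$$
r=Rd^{-1/p},\qquad \Phi(u)=d\,r^{\frac{2s}{1+u+s}}\,n^{-\frac{1+u}{1+u+s}} .
$$

Apart from the selection cost $d\log(M)/n$, the minimax rate at smoothness $u$ is $\Phi(u)$. Our results are the following.

- **The rate of $\ell_1$-MKL is $\Phi(q/(2+q))$.** For $q>0$ this is polynomially faster than the known bound $\Phi(0)$ and polynomially slower than the minimax rate $\Phi(q)$. Three active kernels suffice for the gap.
- **Changing the regularizer does not remove the trade-off.** For $1\le p\le2$ and large $d$, no regularizer in a class containing the usual convex and nonconvex MKL penalties beats $\Phi(pq/2)$. This holds at every local minimum, even if the regularizer is chosen after seeing the data and the truth.
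- **An intermediate regularizer is optimal.** The rate $\Phi(pq/2)$ is attained by a convex penalty whose exponent $\gamma^*$ satisfies

$$
\frac1{\gamma^*}=\frac1{1+q}\cdot\frac1p+\frac q{1+q}\cdot\frac12 .
$$

## 2 Preliminaries

### 2.1 Formulation

We observe $n\ge3$ i.i.d. pairs with $y_i=f^*(x_i)+\epsilon_i$ and $x_i\sim\Pi$. Let $\mathcal H_m$ be the reproducing kernel Hilbert space (RKHS) of the kernel $k_m$. We write $\|\cdot\|$ for the $L_2(\Pi)$ norm, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. An MKL estimator $\hat f=\sum_m\hat f_m$ minimizes

$$
\Big\|y-\sum_{m=1}^M f_m\Big\|_n^2+\Psi\big((a_m,b_m)_{m=1}^M\big),\qquad a_m=\|f_m\|_n,\quad b_m=\|f_m\|_{\mathcal H_m}. \tag{1}
$$

Throughout, $\Psi$ is finite, nondecreasing in each variable, and invariant under permutations of the pairs $(a_m,b_m)$. We consider four classes.

- $\mathcal R_1$ consists of $\sum_m\psi(a_m,b_m)$ with $\psi$ convex and positively homogeneous. Examples are $\lambda_1a+\lambda_2b$ and $\lambda_1\sqrt{a^2+\lambda_2b^2}$.
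- $\mathcal R_{\rm el}$ consists of the members of $\mathcal R_1$ plus $\lambda_3\sum_m b_m^2$ with $\lambda_3\ge0$. These are the elastic nets.
- $\mathcal R_{\rm cvx}$ consists of all convex $\Psi$, separable or not.
- $\mathcal R_{\rm ker}$ consists of all $\Psi$ that are concave functions of the squares $(a_m^2,b_m^2)_m$.

Learning the kernel $\sum_m\theta_mk_m$ under a symmetric penalty $h(\theta)$ gives $\Psi=\inf_\theta\{\sum_m b_m^2/\theta_m+h(\theta)\}$. Whenever this is finite it lies in $\mathcal R_{\rm ker}$, whether or not $h$ is convex (see Tomioka and Suzuki, 2010).

### 2.2 Notations and Assumptions

Define the operator $T_m$ on $\mathcal H_m$ by $\langle f,T_mg\rangle_{\mathcal H_m}=\mathrm E[f(X)g(X)]$, and let $\mu_{j,m}$ be its eigenvalues in decreasing order.

**Assumption 1 (Basic Assumptions).** Each $\mathcal H_m$ is separable, and $\sup_xk_m(x,x)\le1$. The noise satisfies $\mathrm E[e^{t\epsilon}\mid X]\le e^{t^2/2}$ for all real $t$.

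**Assumption 2 (Convolution Assumption).** For some $q\in[0,1]$ and $p\in[1,\infty]$, we have $f^*=\sum_{m\in I_0}f_m^*$, where $|I_0|\le d$, $f_m^*=T_m^{q/2}g_m^*$, and the vector $(\|g_m^*\|_{\mathcal H_m})_m$ has $\ell_p$ norm at most $R$.

**Assumption 3 (Spectral Assumption).** For some $s\in(0,1)$ and $c_0$, we have $\mu_{j,m}\le c_0j^{-1/s}$ for all $j,m$.

**Assumption 4 (Incoherence Assumption).** For some $\beta\in(0,1]$ and all $f_m\in\mathcal H_m$, we have $\|\sum_{m=1}^Mf_m\|^2\ge\beta\sum_{m\in I_0}\|f_m\|^2$.

For $0<\lambda\le1$ and $f\in\mathcal H_m$, set

$$
N(f)=\sqrt{\|f\|^2+\lambda\|f\|_{\mathcal H_m}^2},\qquad B(\lambda)=1\vee\max_m\sup_{0\ne f\in\mathcal H_m}\frac{\|f\|_\infty^2}{N(f)^2}.
$$

Always $B(\lambda)\le1/\lambda$. Under the sup-norm assumption of Suzuki et al. (2011), $B(\lambda)=O(\lambda^{-s})$.

To each exponent $\gamma\in[1,2]$ we attach

$$
p_\gamma=\frac{2\gamma}{2+q(2-\gamma)},\qquad u_\gamma=\frac{q\,p_\gamma}2 .
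$$

The next lemma describes the cost of estimating one component under the penalty $\|f\|_{\mathcal H_m}^\gamma$. It includes $\gamma=1$, where the penalty is not strictly convex. The proof is in Appendix B.

**Lemma 1.** *Let $f_m^*=T_m^{q/2}g$ with $\|g\|_{\mathcal H_m}\le t$ and $t\ge1$. Let $\xi>0$, and suppose that $\xi^2\le\lambda$ or $\gamma=2$. Put $E=\xi^2t^{2-\gamma}+\lambda^{1+u_\gamma}t^{p_\gamma}$. There is a universal constant $C$ such that every $f\in\mathcal H_m$ satisfies*

$$
12\xi N(f-f_m^*)+60\lambda\big(\|f_m^*\|_{\mathcal H_m}^\gamma-\|f\|_{\mathcal H_m}^\gamma\big)\le C\big(\sqrt E\,\|f-f_m^*\|+E\big).
$$

## 3 Convergence rate analysis

### 3.1 The convergence rate of $\ell_\gamma$-MKL

We analyze the convex regularizer

$$
\Psi=C_0\sum_{m=1}^M\Big\{5\xi\big(a_m+\sqrt\lambda\,b_m\big)+60\lambda r^{2-\gamma}b_m^\gamma\Big\}. \tag{2}
$$

It gives $\ell_1$-MKL at $\gamma=1$ and elastic-net MKL at $\gamma=2$.

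**Theorem 2.** *Under Assumptions 1–4, there are constants $C_0,C,c>0$, depending only on $s$ and $c_0$, with the following property. Let $\gamma\in[1,2]$ satisfy $p_\gamma\le p$ or $\gamma=2$. For $\delta\in(0,1)$ put $L=\log(eM/\delta)$, $u=u_\gamma$, $D=d^{(p_\gamma/p-1)_+}$, and*

$$
\lambda=(nDr^2)^{-\frac1{1+u+s}}\vee\Big(\frac L{nDr^2}\Big)^{\frac1{1+u}},\qquad \xi^2=Dr^2\lambda^{1+u}.
$$

*Suppose that $nr^2\ge L$ and*

$$
d\,B(\lambda)L\log^3n\le c\beta n. \tag{3}
$$

*Then, with probability at least $1-\delta$, every minimizer of (1) with regularizer (2) satisfies*

$$
\|\hat f-f^*\|^2\le\frac C\beta\Big(D^{\frac s{1+u+s}}\Phi(u)+\frac{dL}n\Big).
$$

The proof is in Appendix C. When $B(\lambda)=O(\lambda^{-s})$, condition (3) holds once the first term in parentheses is below a small multiple of $\beta/(L\log^3n)$.

Three choices of $\gamma$ matter.

1. For $\gamma=1$ we have $p_\gamma=2/(2+q)\le1$. The leading term is $\Phi(q/(2+q))$ for every $p$.
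2. For $p\le2$ and $\gamma=\gamma^*=2p(1+q)/(2+pq)$ we have $p_\gamma=p$. The leading term is $\Phi(pq/2)$.
3. For $\gamma=2$ we recover the rate of Suzuki et al. (2011). It is $\Phi(q)$ for $p\ge2$, and for $p\le2$ it is

$$
\Phi_2:=d^{(\frac2p-1)\frac s{1+q+s}}\,\Phi(q)=(d/n)^{\frac{1+q}{1+q+s}}R^{\frac{2s}{1+q+s}} .
$$

### 3.2 Lower bounds over all regularizers

The lower bounds hold with independent inputs and identical kernels. Let $\Pi$ be uniform on $[0,1]^M$ and let the noise be standard Gaussian, independent of the inputs. Take the truncated Sobolev kernels

$$
k_m(x,x')=\sum_{j=1}^J\mu_j\phi_j(x^{(m)})\phi_j(x'^{(m)}),\qquad \phi_j(t)=\sqrt2\cos(\pi jt),\qquad \mu_j=\frac{j^{-1/s}}{2\sum_{i\ge1}i^{-1/s}} . \tag{4}
$$

Assumptions 1, 3 and 4 hold with $\beta=1$, and $B(\lambda)=O(\lambda^{-s})$, uniformly in $J$. Some truncation is needed in a statement about all minimizers: for $J=\infty$ and $\Psi=0$, there are interpolants arbitrarily close to $f^*$.

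Assign a rate $\Phi_{\mathcal R}$ to each class as follows.

| Class $\mathcal R$ | Range of $p$ | $\Phi_{\mathcal R}$ |
|---|---|---|
| $\mathcal R_1$ | $[1,\infty]$ | $\Phi(q/(2+q))$ |
| $\mathcal R_{\rm el}$ | $[1,2]$ | $\Phi(q/(2+q))\wedge\Phi_2$ |
| $\mathcal R_{\rm cvx}$, $\mathcal R_{\rm ker}$ | $[1,2]$ | $\Phi(pq/2)\wedge\Phi_2$ |

**Theorem 3.** *Let $0<q\le1$. There are constants $c,\nu_0>0$, depending only on $s$ and $q$, with the following property. Take a class $\mathcal R$ and an exponent $p$ from the table, and put $K=\lceil n\Phi_{\mathcal R}/d\rceil$. Suppose that*

$$
3\le d\le M,\qquad \nu_0/n\le r^2\le1,\qquad J\ge2K,\qquad MJ\log n\le cn,
$$

*and that $J=2K$ if $\mathcal R=\mathcal R_{\rm ker}$. Then there is an $f^*$ satisfying Assumption 2 such that, with probability at least $0.9$,*

$$
\|\hat f-f^*\|^2\ge c\,\Phi_{\mathcal R}
$$

*simultaneously for every $\Psi\in\mathcal R$ and every local minimizer $\hat f$ of (1).*

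The proof is in Appendix D. The event does not depend on $\Psi$, so the bound covers cross-validation and oracle tuning. Appending zero kernels gives instances with any larger $M$.

The regularizer (2) belongs to both $\mathcal R_{\rm cvx}$ and $\mathcal R_{\rm ker}$. Hence Theorem 2 matches every row of the table, up to constants and the selection cost.

The idea of the proof is that, at a solution of (1), each component is fitted with a ridge parameter determined by the fitted norms. Under an $\ell_1$ penalty this parameter is inversely proportional to the RKHS norm. A high-frequency component has a small RKHS norm and is therefore oversmoothed. Other penalties can correct this, but a low-frequency term can hide the high-frequency part from both norms. The penalty must then either oversmooth such components or undersmooth the many components that have nothing hidden.

The loss is not inherent in the estimation problem. Replace $\mathcal H_m$ by $T_m^{q/2}\mathcal H_m$ with the image norm, which is possible when $\Pi$ is known, as in (4). The assumptions then hold with smoothness $0$ and spectral exponent $s/(1+q)$. Since $\lambda T_m^q\preceq T_m^{1+q}+\lambda^{1+q}$, the new value of $B$ at $\lambda^{1+q}$ is at most $2B(\lambda)$. Theorem 2 for these kernels gives the leading term $\Phi(q)$. This matches the minimax lower bound of Suzuki et al. (2011, Theorem 3), because the $\ell_p$ ball contains the $d$-sparse $\ell_\infty$ ball of radius $r$.

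### 3.3 Comparison with existing bounds

For $p<2$, the inequality $\Phi(pq/2)\le\Phi_2$ holds exactly when

$$
d\ge(nr^2)^{\frac{pq}{2+pq+2s}} .
$$

Below this threshold the elastic net is optimal among the regularizers considered here. Above it $\gamma^*$ is optimal. If $q>0$ and both $d$ and $nr^2$ tend to infinity, none of these regularizers is minimax.

For example, take $p=q=1$, $s=1/2$ and $d=R=\sqrt n$, so that $\gamma^*=4/3$.

| Method | Smoothness used | Leading term |
|---|---|---|
| $\ell_1$, rate formula of Suzuki and Sugiyama (2013) | $0$ | $n^{-1/6}$ |
| $\ell_1$ or elastic net, best tuning (this paper) | $1/3$ | $n^{-5/22}$ |
| Best regularizer, $\gamma=4/3$ (this paper) | $1/2$ | $n^{-1/4}$ |
| Minimax rate | $1$ | $n^{-3/10}$ |

Intermediate mixed norms were analyzed by Kloft and Blanchard (2012) and Suzuki (2011) without the convolution assumption. Suzuki's bounds favor $\ell_1$ when the kernels have equal complexity, and can favor denser penalties when the complexities differ. Our results prove a strict advantage for an intermediate penalty even with identical kernels. For a single kernel, the exponent of the penalty does not affect the optimal rate (Steinwart et al., 2009).

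Nonquadratic penalties under source conditions are also studied in inverse problems (Grasmair, 2020). Zhang et al. (2017) proved lower bounds for local minima of a broad class of penalized estimators. Their obstruction is an ill-conditioned design, whereas our components are orthogonal.

The basic inequality and the norm $N$ in our upper bound follow Meier et al. (2009) and Suzuki et al. (2011). The main new ingredients are Lemma 1 and the comparison of components in Appendix D.

## 4 Conclusion and Discussion

We have answered the question of Suzuki et al. (2011): smoothness accelerates $\ell_1$-MKL, but only to the rate of smoothness $q/(2+q)$. More generally, on an $\ell_p$ ball with $p\le2$ and many active kernels, regularizing the component norms can exploit exactly the fraction $p/2$ of the smoothness.

These are worst-case rates over a ball, and the hard instance changes with $n$. The upper bounds use tuning that depends on the parameters of the ball. The lower bound does not cover methods that tune each kernel separately or use more of its spectrum, such as marginal likelihood maximization.

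## Appendix A. Concentration Inequalities

We use the following consequences of published results.

**Proposition 4.**

(a) (Oliveira, 2010, Lemma 1 and the remark after it.) *Let $Y_i$ be i.i.d. in a separable Hilbert space, with $\|Y_i\|^2\le B$ and $\|\mathrm E\,Y_1\otimes Y_1\|_{\rm op}\le1$. Then $\|n^{-1}\sum_iY_i\otimes Y_i-\mathrm E\,Y_1\otimes Y_1\|_{\rm op}\le1/2$ with probability at least $1-4n^2e^{-n/(80B)}$.*

(b) (Hsu et al., 2012.) *If $\mathrm Ee^{v^\top\epsilon}\le e^{|v|^2/2}$ for all $v$, and $G\succeq0$, then $\epsilon^\top G\epsilon\le2\operatorname{tr}G+3t\|G\|_{\rm op}$ with probability at least $1-e^{-t}$.*

(c) (Srebro et al., 2010, Theorem 1.) *Let $\mathcal F$ have worst-case Rademacher complexity $\mathfrak R_n$, and let $f^2\le B$ on $\mathcal F$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$
\|f\|^2\le2\|f\|_n^2+C\big(\mathfrak R_n^2\log^3n+B\log(1/\delta)/n\big),
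$$

*where $C$ is universal.*

## Appendix B. Proof of Lemma 1

Inner products in this proof are in $\mathcal H_m$. Write

$$
\Delta=f-f_m^*,\quad x=\|\Delta\|,\quad z=\|\Delta\|_{\mathcal H_m},\quad b=\|f_m^*\|_{\mathcal H_m},\quad F=\|f\|_{\mathcal H_m}.
$$

Since $\|T_m\|_{\rm op}\le1$, we have $b\le t$. Let $Q$ be the left side of the claim, and note that $N(\Delta)\le x+\sqrt\lambda z$ and $\xi\le\sqrt E$. With $\omega=1+q(2-\gamma)/2$, we have $p_\gamma=\gamma/\omega$ and $1+u_\gamma=(1+q)/\omega$.

*Case 1: $F\ge2b$.* Then $z\le3F/2$, so $F^\gamma-b^\gamma\ge F^\gamma/2\ge2z^\gamma/9$. Thus

$$
Q\le12\xi x+12(\xi\sqrt\lambda z-\lambda z^\gamma).
$$

If $z\le1$ or $\gamma=2$, the bracket is at most $\xi^2/4$. Otherwise $z>1$ and $\xi^2\le\lambda$, so it is nonpositive.

*Case 2: $F<2b$ and $b^\omega\le2t\lambda^{q/2}$.* Then $\lambda b^\gamma\le4\lambda^{1+u_\gamma}t^{p_\gamma}\le4E$. Since $z\le3b$,

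$$
\xi\sqrt\lambda z\le3\xi b^{1-\gamma/2}\sqrt{\lambda b^\gamma}\le6E.
$$

Hence $Q\le12\xi x+312E$.

*Case 3: $F<2b$ and $b^\omega>2t\lambda^{q/2}$.* Put $\rho=\lambda b^{\gamma-2}$, $Z=\sqrt\rho\,z$ and $e=f_m^*/b$. The lower bound on $b$ gives $t\rho^{q/2}<b/2$ and $\rho\le\lambda^{1/\omega}t^{-(2-\gamma)/\omega}$. The latter implies $t^2\rho^{1+q}\le\lambda^{1+u_\gamma}t^{p_\gamma}\le E$.

Hölder's inequality for the spectral measure of $T_m$ gives

$$
|\langle\Delta,f_m^*\rangle|\le t\|T_m^{q/2}\Delta\|_{\mathcal H_m}\le tx^qz^{1-q}\le t\rho^{(q-1)/2}(x\vee Z).
$$

Consequently,

$$
\rho|\langle\Delta,f_m^*\rangle|\le\sqrt E\,(x\vee Z),\qquad \rho\langle\Delta,e\rangle^2\le(x\vee Z)^2/4. \tag{5}
$$

The norm is curved in the directions orthogonal to $e$. Indeed,

$$
z^2-\langle\Delta,e\rangle^2=F^2-\langle f,e\rangle^2\le4b\,(F-\langle f,e\rangle).
$$

Combine this with $F^\gamma-b^\gamma\ge\gamma b^{\gamma-1}(F-b)$ and $F-b=\langle\Delta,e\rangle+F-\langle f,e\rangle$. We obtain

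$$
\lambda(b^\gamma-F^\gamma)\le2\rho|\langle\Delta,f_m^*\rangle|-\tfrac14\big(Z^2-\rho\langle\Delta,e\rangle^2\big),
$$

where the last bracket is nonnegative. Also, $\xi\sqrt\lambda z=\xi b^{1-\gamma/2}Z\le\sqrt E\,Z$.

If $Z\le x$, then (5) gives $Q\le144\sqrt E\,x$. If $Z>x$, it gives $Q\le144\sqrt E\,Z-\frac{45}4Z^2\le CE$. ∎

## Appendix C. Proof of Theorem 2

Write $B=B(\lambda)$. The choice of $\lambda$ gives $\lambda\le1$ and

$$
\frac{\lambda^{-s}\vee L}n\le\xi^2,\qquad d\xi^2=D^{\frac s{1+u+s}}\Phi(u)\vee\frac{dL}n. \tag{6}
$$

It therefore suffices to prove $\|\hat f-f^*\|^2\le Cd\xi^2/\beta$.

**Lemma 5.** *For suitable $C_0\ge1$ and $C$, with probability at least $1-\delta$, all $m$ and all $f_m\in\mathcal H_m$ satisfy*

$$
\big|\|f_m\|_n^2-\|f_m\|^2\big|\le\tfrac12N(f_m)^2,\qquad |\langle\epsilon,f_m\rangle_n|\le C_0\xi N(f_m), \tag{7}
$$

$$
\Big\|\sum_mf_m\Big\|^2\le2\Big\|\sum_mf_m\Big\|_n^2+\frac{CBL\log^3n}n\Big(\sum_mN(f_m)\Big)^2. \tag{8}
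$$

*Proof.* Let $\chi_m(x)$ represent evaluation at $x$ in the Hilbert space $(\mathcal H_m,N)$. Then $N(\chi_m(x))^2\le B$. The second moment operator of $\chi_m(X)$ has norm at most $1$ and trace

$$
\sum_j\frac{\mu_{j,m}}{\mu_{j,m}+\lambda}\le C\lambda^{-s}.
$$

We allow failure probability $\delta/4$ in each of four steps.

First, Proposition 4(a), condition (3) and a union bound over $m$ give the first part of (7).

Second, Bernstein's inequality gives, for all $m$,

$$
n^{-1}\sum_iN(\chi_m(x_i))^2\le C\lambda^{-s}+CBL/n\le C'\lambda^{-s}.
$$

Third, condition on a design satisfying these bounds. The Gram matrix of the vectors $\chi_m(x_i)/n$ has trace at most $C'\lambda^{-s}/n$ and norm at most $3/(2n)$. Proposition 4(b) and (6) give $N(n^{-1}\sum_i\epsilon_i\chi_m(x_i))\le C_0\xi$ for all $m$. This is the second part of (7).

Fourth, the class $\{\sum_mf_m:\sum_mN(f_m)\le1\}$ is bounded by $\sqrt B$. Its Rademacher supremum on any design is $\max_mN(n^{-1}\sum_i\sigma_i\chi_m(x_i))$. Each term has mean at most $\sqrt{B/n}$, so bounded differences gives $\mathfrak R_n^2\le CB\log(eM)/n$. Proposition 4(c) and homogeneity give (8). ∎

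Work on this event. Put $\Delta_m=\hat f_m-f_m^*$, $\Delta=\sum_m\Delta_m$ and $S=\sum_mN(\Delta_m)$. By (7), the norm $P(f)=\|f\|_n+\sqrt\lambda\|f\|_{\mathcal H_m}$ lies between $N(f)/\sqrt2$ and $\sqrt3N(f)$.

Compare the objective at $\hat f$ and at $f^*$. The noise contributes $2\langle\epsilon,\Delta\rangle_n\le2C_0\xi S$. For $m\notin I_0$ we use $5P(\Delta_m)\ge3N(\Delta_m)$. For $m\in I_0$ we use $5P(f_m^*)-5P(\hat f_m)\le9N(\Delta_m)$. This gives

$$
\|\Delta\|_n^2+C_0\xi S\le C_0\sum_{m\in I_0}\Big\{12\xi N(\Delta_m)+60\lambda r^{2-\gamma}\big(\|f_m^*\|_{\mathcal H_m}^\gamma-\|\hat f_m\|_{\mathcal H_m}^\gamma\big)\Big\}.
$$

Apply Lemma 1 to $\hat f_m/r$ and $f_m^*/r$, with $\xi/r$ in place of $\xi$ and with $t_m=1\vee(\|g_m^*\|_{\mathcal H_m}/r)$. Its hypothesis holds, because $\gamma<2$ implies $D=1$ and hence $\xi^2/r^2\le\lambda$. The $m$th summand is then at most $C(\sqrt{E_m}\|\Delta_m\|+E_m)$, where

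$$
E_m=\xi^2t_m^{2-\gamma}+r^2\lambda^{1+u}t_m^{p_\gamma}.
$$

For $p<\infty$ we have $\sum_{m\in I_0}t_m^p\le2d$ and $1\le t_m\le d^{1/p}$. Thus $t_m^{2-\gamma}\le t_m^p$ and $t_m^{p_\gamma}\le Dt_m^p$, so $\sum_{m\in I_0}E_m\le4d\xi^2$. For $p=\infty$ the same bound holds because $t_m=1$.

The Cauchy–Schwarz inequality and Assumption 4 now give

$$
\|\Delta\|_n^2+\xi S\le C\big(\xi\sqrt{d/\beta}\,\|\Delta\|+d\xi^2\big).
$$

In particular, $S^2\le C(d\|\Delta\|^2/\beta+d^2\xi^2)$. Insert both bounds into (8). If $c$ in (3) is small enough, then

$$
\|\Delta\|^2\le C\xi\sqrt{d/\beta}\,\|\Delta\|+Cd\xi^2+\tfrac12\|\Delta\|^2.
$$

Hence $\|\Delta\|^2\le Cd\xi^2/\beta$. ∎

## Appendix D. Proof of Theorem 3

Divide the responses and all functions by $r$. This preserves each class of regularizers. The ball now has radius $d^{1/p}$. Given the design, $\langle\epsilon,h\rangle_n$ is centered Gaussian with variance $\|h\|_n^2/\nu$, where $\nu=nr^2\le n$.

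Define $\lambda$ and $\xi$ by

$$
\xi^2=\frac{\lambda^{-s}}\nu=\frac{\Phi_{\mathcal R}}{dr^2}.
$$

With $D=d^{2/p-1}$, the definition of $\Phi_{\mathcal R}$ is equivalent to

$$
\xi^2=\begin{cases}\lambda^{1+q/(2+q)}&\text{for }\mathcal R_1,\\ \lambda^{1+q/(2+q)}\wedge D\lambda^{1+q}&\text{for }\mathcal R_{\rm el},\\ \lambda^{1+pq/2}\wedge D\lambda^{1+q}&\text{for }\mathcal R_{\rm cvx},\ \mathcal R_{\rm ker}.\end{cases} \tag{9}
$$

Since $\Phi_{\mathcal R}\ge\Phi(q)$, we have $\lambda\le\nu^{-1/(1+q+s)}$. As $\nu\to\infty$, it follows that

$$
K=\lceil\lambda^{-s}\rceil\to\infty,\qquad \xi^2/\lambda\le\lambda^{q/3}\to0,\qquad n\lambda\ge\nu\xi^2\to\infty .
$$

Also $c\lambda\le\mu_{2K}\le\mu_K\le\lambda$.

We will choose a small $\eta\in(0,1)$ and then a large $\nu_0$. Constants $c,C$ depend only on $s,q$, and not on $\eta$. The notation $o(1)$ refers to $\nu\to\infty$.

*Step 1. (Construction of the truth)* We identify every $\mathcal H_m$ with the same univariate space $\mathcal H$. Let $\alpha=\mu_3/4$ and $v_i=\alpha\phi_i$ for $i=1,2,3$. These functions have equal $L_2$ norms and strictly increasing RKHS norms. Put

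$$
\alpha'=\tfrac14\wedge\tfrac12\big(\|v_3\|_{\mathcal H}-\|v_2\|_{\mathcal H}\big),\qquad d_0=\lfloor d/3\rfloor\ge d/5 .
$$

We use five types of components, where $A=\alpha't\mu_j^{(1+q)/2}$.

| Type | $f_m^*$ | $t$ | $j$ | Number |
|---|---|---|---|---|
| $\mathsf S_1$ | $v_1$ | $1$ | – | $d_0$ |
| $\mathsf S_3$ | $v_3$ | $1$ | – | $d_0$ |
| $\mathsf P_1$ | $A\phi_j$ | $1$ | $\lceil\lambda^{-2s/(2+q)}\rceil$ | $d_0$ |
| $\mathsf P_2$ | $A\phi_j$ | $d^{1/p}$ | $K$ | $1$ |
| $\mathsf H$ | $v_2+A\phi_j$ | $\lambda^{-q/2}\wedge d^{1/p}$ | $K$ | $\lceil d_0t^{-p}\rceil$ |

For $\mathcal R_1$ the truth consists of types $\mathsf S_1,\mathsf P_1$. For $\mathcal R_{\rm el}$ it consists of $\mathsf S_1,\mathsf P_1,\mathsf P_2$. For the other two classes it consists of $\mathsf S_1,\mathsf S_3,\mathsf H$. All remaining components are zero.

At most $d$ components are active, and each has $\|g_m^*\|_{\mathcal H}\le t/2$. Hence $\sum_m\|g_m^*\|_{\mathcal H}^p\le2^{-p}(3d_0+d)\le d$. When $p=\infty$, only $t=1$ occurs. Thus Assumption 2 holds.

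By (9), each of $\mathsf P_1,\mathsf P_2,\mathsf H$ satisfies, whenever it is used,

$$
A\ge c\xi,\qquad (\text{number of components})\cdot A^2\ge cd\xi^2. \tag{10}
$$

For $\mathsf H$ this follows from $t^{2-p}\lambda^{1+q}=\xi^2$. That type also satisfies $A\le\sqrt\lambda$ and $\|A\phi_K\|_{\mathcal H}\le\alpha'$.

*Step 2. (An event independent of the regularizer)* The $MJ$ functions $\phi_j(x^{(m)})$ are orthonormal and bounded by $\sqrt2$. By Proposition 4(a), with probability at least $1-4/n$,

$$
\tfrac12\|f\|^2\le\|f\|_n^2\le\tfrac32\|f\|^2\quad\text{for all }f\in\textstyle\bigoplus_m\mathcal H_m. \tag{11}
$$

Call a component *typical* if the following hold in its copy of $\mathcal H$.

- (T1) $|\langle\epsilon,h\rangle_n|\le C\xi N(h)$ for all $h$.
- (T2) Some $h\in\operatorname{span}\{\phi_j:K<j\le2K\}$ with $\|h\|=1$ has $\langle\epsilon,h\rangle_n\ge\xi/2$.
- (T3) For $i\le3$, $|\langle\epsilon,v_i\rangle_n|\le\eta\xi$ and $\big|\|v_i\|_n-\alpha\big|\le\sqrt\lambda$.

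Given a design satisfying (11),

$$
\sup_h\frac{\langle\epsilon,h\rangle_n^2}{N(h)^2}=\sum_j\frac{\mu_j}{\mu_j+\lambda}\langle\epsilon,\phi_j\rangle_n^2
$$

has mean $O(\xi^2)$. So (T1) fails with probability at most $1/200$ for large $C$. The sum $\sum_{K<j\le2K}\langle\epsilon,\phi_j\rangle_n^2$ stochastically dominates $\chi_K^2/(2\nu)$, and $K/\nu\ge\xi^2$. So (T2) fails with probability $o(1)$. By Chebyshev's inequality, (T3) also fails with probability $o(1)$, since $\nu\xi^2\to\infty$ and $n\lambda\to\infty$.

For large $\nu_0$, the probability that (11) holds and a given component is atypical is therefore at most $1/100$. By Markov's inequality, with probability at least $1-4/n-6/100\ge0.9$, (11) holds and at least half the components of each type are typical. The rest of the proof is deterministic on this event.

*Step 3. (Optimality conditions)* Suppose that some $\Psi\in\mathcal R$ has a local minimizer whose error $\Delta=\hat f-f^*$ satisfies $\|\Delta\|^2\le\eta^2d\xi^2$. We derive a contradiction. Set

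$$
\delta_m=\|\Delta_m\|+\sup_{h\in\mathcal H_m,\ \|h\|=1}|\langle\Delta,h\rangle_n| .
$$

Orthogonality and (11) give $\sum_m\delta_m^2\le C\|\Delta\|^2$. By (10), we can select one typical component of each type in use such that

$$
\delta_m\le C\eta\xi\ \text{ for }\mathsf S_1,\mathsf S_3,\qquad \delta_m\le C\eta A\ \text{ for }\mathsf P_1,\mathsf P_2,\mathsf H .
$$

From now on $a_m,b_m$ are the norms of $\hat f_m$, and $b_m^*=\|f_m^*\|_{\mathcal H}$. For small $\eta$, the selected $\hat f_m$ are nonzero, so $a_m,b_m>0$.

Fix all other components. There are numbers $U_m,W_m\ge0$ such that, for each selected $m$ and all $h\in\mathcal H_m$,

$$
\langle\epsilon-\Delta,h\rangle_n=\frac{U_m}{a_m}\langle\hat f_m,h\rangle_n+\frac{W_m}{b_m}\langle\hat f_m,h\rangle_{\mathcal H}. \tag{12}
$$

For convex $\Psi$, this is the first-order condition, and $(2U_m,2W_m)_m$ is a subgradient of the restricted regularizer. For $\Psi\in\mathcal R_{\rm ker}$, take $(U_m/a_m,W_m/b_m)_m$ to be a supergradient in the squared variables. The corresponding quadratic majorizes $\Psi$ and touches it at $\hat f$. So $\hat f$ locally minimizes the majorized objective, which gives (12). In both cases the multipliers are nonnegative because $\Psi$ is nondecreasing.

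By symmetry, exchanging two selected pairs $m,m'$ also exchanges their multipliers. Monotonicity of the subdifferential or superdifferential gives, respectively,

$$
(U_m-U_{m'})(a_m-a_{m'})+(W_m-W_{m'})(b_m-b_{m'})\ge0, \tag{13}
$$

$$
\Big(\frac{U_m}{a_m}-\frac{U_{m'}}{a_{m'}}\Big)(a_m^2-a_{m'}^2)+\Big(\frac{W_m}{b_m}-\frac{W_{m'}}{b_{m'}}\Big)(b_m^2-b_{m'}^2)\le0. \tag{14}
$$

Taking $h=\Delta_m$ in (12), and using (T1) and $\langle\hat f_m,\Delta_m\rangle_{\mathcal H}\ge b_m(b_m-b_m^*)$, yields

$$
W_m(b_m-b_m^*)\le C\xi\big(\delta_m+\sqrt\lambda(b_m+b_m^*)\big)+\delta_m^2+2U_m\delta_m. \tag{15}
$$

For types $\mathsf S_1,\mathsf S_3,\mathsf H$, let $v$ be the term $v_i$ in $f_m^*$. Then $\|\hat f_m-v\|\le C\sqrt\lambda$, so the coefficient of $\hat f_m$ on $\phi_i$ is $\alpha+o(1)$. Thus $\langle\hat f_m,v\rangle_{\mathcal H}>0$, and (11) and (T3) give $\langle\hat f_m,v\rangle_n\ge\alpha^2/2$. Using these facts and $h=v$ in (12), we get

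$$
|a_m-\alpha|\le C\sqrt\lambda,\qquad b_m\ge\|v\|_{\mathcal H}-o(1),\qquad U_m\le C(\eta\xi+\delta_m)\le C\sqrt\lambda. \tag{16}
$$

*Step 4. (Smooth components must be strongly regularized)* Let $m$ have type $\mathsf S_1$ or $\mathsf S_3$, and take $h$ from (T2). Then

$$
|\langle\hat f_m,h\rangle_{\mathcal H}|=|\langle\Delta_m,h\rangle_{\mathcal H}|\le\delta_m/\mu_{2K}\le C\eta\xi/\lambda .
$$

Equations (12) and (16) give $\xi/2\le C\eta\xi+C(W_m/b_m)\eta\xi/\lambda$. For small $\eta$, and since $b_m\ge c$, we conclude that

$$
\frac{W_m}{b_m}\ge\frac{c\lambda}\eta,\qquad W_m\ge\frac{c\lambda}\eta. \tag{17}
$$

Now (15) gives $b_m-b_m^*\le C(\xi^2/\lambda+\xi/\sqrt\lambda)=o(1)$. Together with (16), this shows

$$
b_m=b_m^*+o(1). \tag{18}
$$

*Step 5. (The classes $\mathcal R_1$ and $\mathcal R_{\rm el}$)* Let $m$ have type $\mathsf P_1$ or $\mathsf P_2$. For small $\eta$ we have $\|\hat f_m\|\le2A$, $a_m\le3A$ and $b_m\ge A/(2\sqrt{\mu_j})$. Taking $h=\hat f_m$ in (12), and using (T1) and (10), gives $W_mb_m\le CA^2+C\xi\sqrt\lambda\,b_m$. Hence

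$$
W_m\le C\big(A\sqrt{\mu_j}+\xi\sqrt\lambda\big).
$$

We now index the selected components by their types. For $\mathsf P_1$ we have $A\sqrt{\mu_j}\le C\lambda$. For $\mathsf P_2$ we have $\mu_j\le\lambda$ and $\xi\le CA$. Therefore

$$
W_{\mathsf P_1}\le C\lambda,\qquad W_{\mathsf P_2}/b_{\mathsf P_2}\le C\lambda .
$$

For these classes $W_m=w_m+\lambda_3b_m$, where $(2U_m,2w_m)\in\partial\psi(a_m,b_m)$ and $w_m\ge0$. In $\mathcal R_1$ we have $\lambda_3=0$. In $\mathcal R_{\rm el}$ the bound for $\mathsf P_2$ gives $\lambda_3\le C\lambda$.

By homogeneity, $\partial\psi(a,b)=\partial\psi(1,b/a)$. By convexity, a strictly larger ratio $b/a$ therefore has a multiplier $w$ that is at least as large. The ratio is at least $1/(6\sqrt{\mu_j})\to\infty$ for $\mathsf P_1$. It is bounded for $\mathsf S_1$ by (16) and (18). Thus $w_{\mathsf S_1}\le w_{\mathsf P_1}\le C\lambda$, and so $W_{\mathsf S_1}\le C\lambda$. This contradicts (17) for small $\eta$.

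*Step 6. (The classes $\mathcal R_{\rm cvx}$ and $\mathcal R_{\rm ker}$)* For the component of type $\mathsf H$, take $h=\phi_K$ in (12). We have $N(\phi_K)\le C$ and $\langle\hat f_{\mathsf H},\phi_K\rangle_{\mathcal H}\ge A/(2\mu_K)$. Hence

$$
\frac{W_{\mathsf H}}{b_{\mathsf H}}\cdot\frac A{2\mu_K}\le C\xi+\delta_{\mathsf H}+2U_{\mathsf H}\le CA,
$$

which gives $W_{\mathsf H}/b_{\mathsf H}\le C\lambda$.

We also have $W_{\mathsf H}\le C\lambda$. If $b_{\mathsf H}\le2b_{\mathsf H}^*$, this follows from $b_{\mathsf H}^*\le1$. Otherwise (15) gives $W_{\mathsf H}b_{\mathsf H}/2\le C\lambda+C\xi\sqrt\lambda\,b_{\mathsf H}$, and $b_{\mathsf H}\ge c$.

Suppose that $\Psi$ is convex. By (16) and (18), $b_{\mathsf H}-b_{\mathsf S_1}\ge c$. By (16), the first product in (13) for this pair has absolute value at most $C\lambda$. Therefore

$$
W_{\mathsf S_1}\le W_{\mathsf H}+C\lambda\le C\lambda,
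$$

which contradicts (17) for small $\eta$.

Suppose that $\Psi\in\mathcal R_{\rm ker}$. Since $J=2K$, we have $\|\Delta_{\mathsf H}\|_{\mathcal H}\le\delta_{\mathsf H}/\sqrt{\mu_{2K}}\le C\eta$. By the choice of $\alpha'$ and (18),

$$
b_{\mathsf H}\le\|v_2\|_{\mathcal H}+\alpha'+C\eta\le b_{\mathsf S_3}-c .
$$

By (16), the first product in (14) for this pair has absolute value at most $C\lambda$. Therefore

$$
W_{\mathsf S_3}/b_{\mathsf S_3}\le W_{\mathsf H}/b_{\mathsf H}+C\lambda\le C\lambda,
$$

which again contradicts (17).

Thus every local minimizer has $\|\Delta\|^2>\eta^2d\xi^2$. In the original units, $\|\hat f-f^*\|^2>\eta^2\Phi_{\mathcal R}$. ∎
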